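\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf 1}

\title{Gaussian Graphical Regression with Covariates\\ at the Optimal Rate and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian graphical regression lets both the mean and the network of $p$ responses depend on $q$ covariates. In the natural parametrization of Liu and Yu, each node is fitted by a sparse-group lasso. Their error bound needs a sample size quadratic in the sparsity, presupposes that the fitted model is sparse, and was not known to be optimal. We remove the condition on the fitted model, sharpen the rate to $\sigma^2H/n$, where $H$ is the entropy of the doubly sparse supports, and prove a matching minimax lower bound within the graphical model. Under their distributional assumptions, a sample size linear in the sparsity up to logarithms suffices. With an additional bound on conditional second moments, and in a standard high-dimensional regime, $n\gtrsim H$ suffices, so that the convex estimator is consistent whenever any estimator is. This threshold can be polynomially smaller than the sparsity times $\log(pq)$. The covariates need not have independent coordinates or satisfy a small-ball condition.
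\end{abstract}

\section{Introduction}
The conditional independence graph of a Gaussian vector can be read from the zeros of its precision matrix, and a sparse graph can be estimated by regressing each variable on the others \cite{MB}. In co-expression quantitative trait locus (eQTL) studies, one graph does not describe all subjects, because genetic markers alter both the expression levels and their dependence. Zhang and Li \cite{ZL} model this by making the mean and the precision matrix linear in the covariates, and they fit the two in separate stages. Liu and Yu \cite{LY} make the natural parameters linear instead. Their estimator, \texttt{cspine}, needs only one convex program per node.

Suppose that a node has $s_\gamma$ mean coefficients and $s_\beta$ network coefficients, that the latter involve $s_g$ covariates, and put $s=s_\gamma+s_\beta$. Theorem~1 of \cite{LY} bounds the squared error of \texttt{cspine} by a multiple of $\sigma^2H_0/n$, where
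\[
H_0=s_\gamma\log(eq/s_\gamma)+s_\beta\log(ep)+s_g\log(eq/s_g).
\]
It requires
\begin{equation}\label{eq:old}
s\log(pq)=o(\sqrt n/\log n),
\end{equation}
and it covers only fitted models with $O(\sqrt n/\log(pq))$ nonzero coefficients. The results of \cite{ZL,ZLmt} carry restrictions of the same kind. Liu and Yu leave open whether their rate is optimal.

For ordinary linear regression, the minimax rate under simultaneous elementwise and groupwise sparsity is known \cite{CZZ,LZY,ZLLY}. The design conditions in those papers are verified under hypotheses of sub-Gaussian or small-ball type. Neither is available here. The design consists of products of responses and covariates, and the covariates may be so dependent that an $s$-sparse linear combination vanishes with probability $1-1/s$.

For designs with bounded entries in dimension $d$, restricted eigenvalue bounds hold once $n\gtrsim s\log^2 s\log d$ \cite{HR,BDJR}; see also \cite{RZ}. Burstein, Iosevich and Krause \cite{BIK} recently removed one logarithm for Fourier and Hadamard matrices by entropic descent. For Walsh matrices, order $s\log s\log(d/s)$ rows are necessary \cite{BLLMR}. Cand\`es and Plan \cite{CP} recover a fixed signal from order $s\log d$ bounded isotropic rows, with extra logarithms in the error. None of these sample sizes reflects group sparsity.

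In this work, we show that the error and the sample size are both governed by
\begin{equation}\label{eq:H}
H=s_\gamma\log\frac{eq}{s_\gamma}+s_\beta\log\frac{ep(s_g+1)}{s_\beta}+s_g\log\frac{eq}{s_g},
\end{equation}
which is at most $2H_0$. Sections~\ref{sec:model} and~\ref{sec:est} describe the model and the estimator, and Section~\ref{sec:theory} contains three results.
\begin{enumerate}
\item Under the distributional assumptions of \cite{LY}, the squared error is $O(\sigma^2H/n)$ once $n\gtrsim s\log^2s\log(pq)$. Nothing is assumed about the sparsity of the fit.
\item If a conditional second moment is bounded and $q\ge p\ge s^{1+\delta_0}$, then $n\gtrsim H$ is enough. The estimator can therefore be consistent even when $n\ll s\log(pq)$.
\item A minimax lower bound shows that the rate is optimal throughout the range \eqref{eq:old}, and that both the rate and the sample size are optimal in the setting of the second result.
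\end{enumerate}
Section~\ref{sec:disc} lists what remains open. The proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:suff} interprets the assumptions.

We write $[q]=\{1,\dots,q\}$, and $v_T$ for the restriction of a vector to a set $T$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means that it holds in both directions. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the constants in the assumptions and may change from line to line.

\section{Model Formulation and Natural Parametrization}\label{sec:model}
Let $p,q\ge2$. We observe $n$ independent copies of $(X,U)\in\R^p\times\R^q$, where $X$ given $U=u$ has law $N(\mu(u),\Omega(u)^{-1})$. As in \cite{LY}, the diagonal part $\Omega_{\rm d}$ of $\Omega(u)$ does not depend on $u$, and
\begin{equation}\label{eq:model}
\Omega_{\rm d}^{-1}\Omega(u)\mu(u)=\Gamma u,\qquad -\Omega_{\rm d}^{-1}\Omega(u)=B_0+\sum_{h=1}^qu_hB_h .
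\end{equation}
Fix a node $j$. Let $\gamma$ be row $j$ of $\Gamma$, and let $\beta_h\in\R^{p-1}$ be row $j$ of $B_h$ without its diagonal entry. Set
\[
\vt=(\gamma,\beta_0,\dots,\beta_q),\qquad Z=(U,\ X_{-j},\ U_1X_{-j},\ \dots,\ U_qX_{-j}).
\]
Conditioning on $(U,X_{-j})$ gives the nodewise regression
\[
X_j=\ip Z\vt+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2),\quad\sigma^2=1/\Omega_{jj},
\]
with $\varepsilon$ independent of $(U,X_{-j})$. Any vector $v$ of the same length as $\vt$ is divided into blocks $v_\gamma,v_0,\dots,v_q$, and we write $v_\beta=(v_0,\dots,v_q)$.

We suppose that $\gamma$ has at most $s_\gamma$ nonzero entries, that $\beta$ has at most $s_\beta$, and that at most $s_g$ of $\beta_1,\dots,\beta_q$ are nonzero. These bounds are integers with $s_\gamma,s_g\in[q]$ and $s_g\le s_\beta\le(p-1)(s_g+1)$.

\section{Estimation}\label{sec:est}
Let $\hat\vt=(\hat\gamma,\hat\beta)$ be any minimizer of
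\begin{equation}\label{eq:est}
\frac1{2n}\sum_{i=1}^n\bigl(X_j^{(i)}-\ip{Z^{(i)}}v\bigr)^2+g(v),\qquad
g(v)=\lambda_\gamma\|v_\gamma\|_1+\lambda_\beta\|v_\beta\|_1+\lambda_g\sum_{h=1}^q\|v_h\|_2 .
\end{equation}
This is \texttt{cspine}, except that $\lambda_\gamma$ may differ from $\lambda_\beta$. Section~\ref{sec:under} explains why this freedom is needed. We write
\[
(\lambda_\gamma,\lambda_\beta,\lambda_g)=\frac{A\sigma}{\sqrt n}\bigl(\sqrt{L_\gamma},\sqrt{L_\beta},\sqrt{L_g}\bigr),
\]
and call the weights \emph{admissible} if
\begin{equation}\label{eq:adm}
L_\gamma\ge\log\frac{eq}{s_\gamma},\qquad
L_g\ge\max\Bigl\{L_\beta,\log\frac{eq}{s_g}\Bigr\},\qquad
L_\beta\ge\max\Bigl\{1,\log\frac{pL_\beta}{L_g}\Bigr\}.
\end{equation}
The weights enter our bounds through
\[
H_*=s_\gamma L_\gamma+s_\beta L_\beta+s_gL_g,\qquad L=\min(L_\gamma,L_\beta),\qquad s_*=H_*/L\ge3 .
\]
Two admissible choices are of particular interest. The \emph{balanced} weights are $(L_\gamma,L_\beta,L_g)=(H/s_\gamma,H/s_\beta,H/s_g)$. They give $H_*=3H$ and $s\le s_*\le3s$. When $q\ge p$, the \emph{universal} weights $L_\gamma=L_g=\log(eq)$, $L_\beta=\log(ep)$ require no knowledge of the sparsity.

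\section{Theoretical Properties}\label{sec:theory}
We first state the assumptions, then the upper and lower bounds, and then compare them with \cite{LY}. Let $G=\E ZZ^\top$.

\begin{assumption}\label{a:u}
$\E U=0$ and $\|U\|_\infty\le M_u$ almost surely.
\end{assumption}
\begin{assumption}\label{a:x}
$\E\exp(X_k^2/K_X^2)\le2$ for every $k\in[p]$.
\end{assumption}
\begin{assumption}\label{a:g}
$0<\phi_0\le\lambda_{\min}(G)\le\lambda_{\max}(G)\le\phi_1$.
\end{assumption}
These are Assumptions 1--3 of \cite{LY}. Their fourth assumption is \eqref{eq:old}, which we drop. The next condition is used only for our smallest sample size.
\begin{assumption}\label{a:c}
Almost surely, $\E(\ip{X_{-j}}v^2\mid U)\le\psi$ for all unit vectors $v$ with at most $\lceil\log q/\log p\rceil$ nonzero entries.
\end{assumption}
When $\log q\lesssim\log p$, Assumption~\ref{a:c} amounts to bounded conditional means. Liu and Yu already use that condition to verify Assumption~\ref{a:x}. See Appendix~\ref{app:suff} for details.

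\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{a:u}--\ref{a:g} hold and that the weights are admissible. Fix $x\in[1,H_*]$, put $\omega=\min(1,x/L)$, and define $\tau$ and $\bar L$ in either of the following ways:
\begin{itemize}
\item[(a)] $\tau^2=\log s_*$ and $\bar L=L+\log(pqs_*)$;
\item[(b)] $\tau^2=1$ and $\bar L=L+\log(ps_*)$, provided that Assumption~\ref{a:c} holds.
\end{itemize}
There are constants $A_0,C_0,C$ with the following property. If $A\ge A_0$ and
\begin{equation}\label{eq:n}
n\ge C_0\,\tau^2s_*\bigl\{x+\bar L(1+\omega\log s_*)\bigr\},
\end{equation}
then, with probability at least $1-10e^{-x}$, every minimizer of \eqref{eq:est} satisfies
\[
\|\hat\gamma-\gamma\|_2^2+\|\hat\beta-\beta\|_2^2\le CA^2\sigma^2H_*/n .
\]
If $x\ge L$, the upper bound in Assumption~\ref{a:g} can be weakened to $\lambda_{\max}(\E X_{-j}X_{-j}^\top)\le\phi_1$.
\end{theorem}

Condition \eqref{eq:n} simplifies for the weights of Section~\ref{sec:est}.

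\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{a:u}--\ref{a:g} hold. Use the balanced weights with a fixed $A\ge A_0$, and let $x\in[1,H_*]$ and $\delta_0>0$. Then $\|\hat\vt-\vt\|_2^2\le C\sigma^2H/n$ with probability at least $1-10e^{-x}$ in each of the following cases, where $C$ may depend on $A$ and $\delta_0$:
\begin{itemize}
\item[(i)] $n\ge Cs\log s\,\{x+\log s\log(pq)\}$;
\item[(ii)] $q\ge p\ge s^{1+\delta_0}$ and $n\ge Cx\,s\log s\log q$;
\item[(iii)] $q\ge p\ge s^{1+\delta_0}$, Assumption~\ref{a:c} holds, and $n\ge CxH$.
\end{itemize}
If $\log q\le p$, case (iii) also holds with the universal weights.
\end{corollary}

We turn to the lower bound. It does not follow from the regression lower bounds cited above, since the law of $Z$ depends on $\vt$, and since $\Omega(u)$ must be affine in $u$, positive definite and of constant diagonal. For $\sigma\in(0,1]$, let $\mathcal P$ consist of the laws that satisfy \eqref{eq:model} with $\Omega_{jj}=\sigma^{-2}$, the sparsity bounds, and Assumptions~\ref{a:u}--\ref{a:c} with $M_u=\phi_0=1$, $K_X=3$ and $\phi_1=\psi=2$.

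\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $n$ and every estimator $\tilde\vt$,
\[
\sup_{\mathcal P}\ \Pr\Bigl(\|\tilde\vt-\vt\|_2^2\ge c\,\sigma^2\min\Bigl\{\frac Hn,\frac p{p+s_\beta}\Bigr\}\Bigr)\ge\frac14 .
\]
\end{theorem}

\subsection{Understanding the Theoretical Guarantees}\label{sec:under}
\paragraph{The rate.}
Since $H\lesssim s\log(pq)$, condition \eqref{eq:old} implies both case (i) of Corollary~\ref{cor}, for every $x\le H_*$, and $n\ge(1+s_\beta/p)H$. Thus $\sigma^2H/n$ is the minimax rate in the entire range studied in \cite{LY}. This answers their question: the rate $\sigma^2H_0/n$ is optimal exactly when $H_0\asymp H$. It loses a factor $\log p$ when, for example, $s_\beta=(p-1)s_g$, $s_\gamma=1$ and $\log q\le p$. Their failure probability is recovered by forming the balanced weights from $H_0$ and taking $x=H_0$.

\paragraph{The sample size.}
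Let $\sigma$ be fixed, $p\to\infty$ and $q\ge p\ge s^{1+\delta_0}$. By Corollary~\ref{cor}(iii), the estimator is uniformly consistent over $\mathcal P$ if $H=o(n)$. By Theorem~\ref{thm:lower}, no estimator is uniformly consistent otherwise. For instance, take $p=n$, $\log q\asymp\sqrt n$, $s_\gamma\asymp s_g\asymp n^{1/3}$ and $s_\beta\asymp n^{0.9}$. Then $H\asymp n^{0.9}\log n$, although $s\log(pq)\asymp n^{1.4}$. In the same regime, $n\gtrsim H\log s$ permits $x=2\log p$ in \eqref{eq:n}, which covers all nodes simultaneously.

\paragraph{The tuning.}
Liu and Yu take $L_\gamma=L_\beta=H_0/s$ and $L_g=H_0/s_g$. A constant multiple of these weights is admissible when $\log(ep)\asymp\log(eq/s_\gamma)$, and Theorem~\ref{thm:upper} then applies to \texttt{cspine} unchanged. Their tuning does need some restriction of this kind. To see this, let $X\sim N(0,I)$ be independent of $U\sim{\rm Unif}\{\pm1\}^q$, with $q=\lceil e^p\rceil$ and $(s_\gamma,s_\beta,s_g)=(1,p,1)$. As $n\to\infty$ with $p$ fixed, the sample Gram matrix tends to $I$. Hence $\sqrt n\hat\gamma$ converges in law to a standard Gaussian vector soft-thresholded at a level $O(\sqrt{\log p})$. For large $p$, the squared norm of this limit is at least $qp^{-O(1)}$ with high probability, whereas $H_0\asymp p\log p$. Nonzero coefficients of size $1/n$ give the same limit.

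\paragraph{The proof.}
Three observations drive the argument. First, the penalty controls an $\ell_1$ norm over a dictionary of about $(pq)^{O(1)}$ vectors, each supported on a few coordinates of one block. This brings group sparsity into the sample size. Second, a restricted eigenvalue bound on the usual cone would still cost a factor $\log s$, because the covariates may be Walsh characters \cite{BLLMR}. We therefore compare $\hat\vt$ with the minimizer of the population criterion. Outside a fixed set of coordinates, their difference has an effective sparsity smaller by the factor $\omega$, and this pays for the logarithm. Third, Lemma~\ref{lem:re} supplies the eigenvalue bound on that smaller cone with a single factor $\log s$, even though the design is unbounded.

Several ingredients come from earlier work. Comparison with a population lasso is used by van de Geer \cite{vdG}. Fixing most of the support is the idea of the weak restricted isometry property of \cite{CP}. Our use of Gaussian concentration in the prediction norm follows \cite{BLT}. Lemma~\ref{lem:re} uses level sets as in \cite{HR}, encoding by online updates as in \cite{TZ}, and the small-ball method \cite{Men} on each level set. Saving a logarithm by entropic descent is due to \cite{BIK}; see also \cite{BIK2}. We give a randomized version for conditionally Gaussian designs.

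\section{Discussion}\label{sec:disc}
The quadratic sample size in earlier analyses of Gaussian graphical regression is not intrinsic to the model or to the convex estimator. Some questions remain. We have shown the sample size to be optimal only in the setting of Corollary~\ref{cor}(iii), and we do not know whether the larger sizes in cases (i) and (ii) are necessary. When $s_\beta\gg p$ and $n\ll s_\beta H/p$, positive definiteness limits our lower bound, which then falls below $\sigma^2H/n$. Finally, our tuning, like that of \cite{LY}, uses $\sigma$ up to a constant factor.

\appendix
\section{Proofs of Theoretical Results}\label{app:proofs}
We write $P$ for expectation and $P_n$ for the sample mean. Put $\hat G=P_nZZ^\top$, $\|v\|_G^2=v^\top Gv$ and $\|v\|_n^2=v^\top\hat Gv$.

\subsection{Technical Lemmas}
\begin{lemma}[{\cite[Theorems 2.10, 5.6, 5.8 and 12.5]{BLM}}]\label{lem:std}
Let $y>0$.
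\begin{itemize}
\item[(i)] If $\E|W|^k\le k!\,\nu b^{k-2}/2$ for all integers $k\ge2$, then $|(P_n-P)W|\le\sqrt{2\nu y/n}+by/n$ with probability at least $1-2e^{-y}$.
\item[(ii)] A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $b\sqrt{2y}$ with probability at most $e^{-y}$. The same holds for the supremum of a centered Gaussian process with variances at most $b^2$.
\item[(iii)] Let $\Xi=\sup_f(P-P_n)f$, taken over a separable class of functions with values in $[0,b]$ and variances at most $\nu$. Then $\Xi\le2\E\Xi+\sqrt{2\nu y/n}+2by/n$ with probability at least $1-e^{-y}$.
\end{itemize}
\end{lemma}

If $W$ is Gaussian, with any mean, and $\rho^2=\E W^2$, then
\begin{equation}\label{eq:gauss}
\E\cosh W\le e^{\rho^2/2},\quad \E W^{2k}\le(2k-1)!!\,\rho^{2k},\quad \E|W|\ge\frac\rho2,\quad \Pr\Bigl(W^2\ge\frac{\rho^2}4\Bigr)\ge\frac3{16}.
\end{equation}
The first two bounds follow by direct expansion. The last two follow from $\E W^4\le3\rho^4$ by the H\"older and Paley--Zygmund inequalities.

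\begin{lemma}\label{lem:re}
Let $Y=(Y_1,Y_2,Y_3)\in\R^{d_1}\times\R^{d_2}\times\R^{d_3}$ be conditionally Gaussian given $U$, possibly degenerate, with the conditional second moment of each coordinate at most $1$. Write $f_v=\ip Yv$ and $\rho_v(u)=\E(f_v^2\mid U=u)^{1/2}$. For $r_2,r_3>0$ and $R\ge1$, let
\[
V=\bigl\{v:\ \|v_1\|_2\le1,\ \|v_2\|_1\le\sqrt{r_2},\ \|v_3\|_1\le\sqrt{r_3},\ \rho_v(U)\le R\text{ a.s.}\bigr\}.
\]
Put $r_1=d_1$, $l_1=\log3$ and $l_b=\log(2d_b)$ for $b=2,3$. Define $D=\sum_br_bl_b$ and $D'=\sum_b\sqrt{r_b}\,l_b$, omitting empty blocks. There are absolute constants $C$ and $c_1\in(0,1]$ such that, if $0<\kappa\le1$, $x\ge1$ and
\[
n\ge C\kappa^{-1}\bigl\{(D+R^2)\log(2R/\kappa)+RD'+R^2x\bigr\},
\]
then, with probability at least $1-e^{-x}$, every $v\in V$ with $Pf_v^2\ge\kappa$ satisfies $P_nf_v^2\ge c_1\kappa$.
\end{lemma}

\begin{proof}
\textit{Step 1: a potential.} Define the smooth convex function
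\[
\Psi(\alpha)=\sum_b\Psi_b(\alpha_b),\qquad
\Psi_b(\alpha_b)=r_b\log\Bigl(\frac1{d_b}\sum_{\ell=1}^{d_b}\cosh\frac{\alpha_{b\ell}}{\sqrt{r_b}}\Bigr).
\]
We claim that, for all $\alpha$, all $\eta>0$ and all $v\in V$,
\begin{gather}
\ip{\alpha_b}{v_b}\le\Psi_b(\alpha_b)+r_bl_b,\label{eq:dual}\\
\E\{\Psi(\alpha+\eta Y)+\Psi(\alpha-\eta Y)-2\Psi(\alpha)\mid U\}\le6\eta^2.\label{eq:smooth}
\end{gather}
The vector $w=v_b/\sqrt{r_b}$ has $\|w\|_1\le1$. It is the mean of the law $\pi$ that gives mass $(\pm w_\ell)_++(1-\|w\|_1)/(2d_b)$ to the signed coordinate vector $\pm e_\ell$. The relative entropy of $\pi$ with respect to the uniform law is at most $\log(2d_b)$. By Jensen's inequality it is also at most $\log(2d_b\sum\pi^2)\le\log(1+2d_b\|w\|_2^2)$, which is at most $\log3$ when $b=1$. The Gibbs variational inequality now gives \eqref{eq:dual}.

For \eqref{eq:smooth}, let $e,e'$ be independent signed coordinate vectors with probabilities proportional to $\exp(\ip{\alpha_b}e/\sqrt{r_b})$. By the symmetry between $e$ and $e'$, the second difference of $\Psi_b$ equals
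\[
r_b\log\E_{e,e'}\cosh\bigl(\eta\ip{Y_b}{e-e'}/\sqrt{r_b}\bigr).
\]
By Jensen's inequality and \eqref{eq:gauss}, its conditional mean is at most $2\eta^2$.

\textit{Step 2: encoding the level sets of $\rho_v$.} Set
\[
t_k=R2^{-k},\qquad K=\lceil\log_2(4R/\sqrt\kappa)\rceil,\qquad N=\lceil100KR^2/\kappa\rceil.
\]
A \emph{codebook} is an array $(U^{i,a},Y^{i,a})$, $i\ge1$, $a\in[N]$, of independent copies of $(U,Y)$, independent of the sample. A word in the alphabet $\{0,\pm1,\dots,\pm N,*\}$ is decoded as follows, starting from $\alpha=0$ at level $k=1$. The letter $\pm a$ in position $i$ replaces $\alpha$ by $\alpha\pm(t_k/48)Y^{i,a}$. The letter $0$ does nothing. The letter $*$ records $v^k=\nabla\Psi(\alpha)$ and increases $k$ by one.

Fix $v\in V$ with $Pf_v^2\ge\kappa$. We construct its word letter by letter. In position $i$, at level $k$, let $w=v-\nabla\Psi(\alpha)$. If the set $\{\rho_w>t_k/2\}$ has probability at most $1/N$ under the law of $U$, write $*$. Otherwise take the first $a$ with $\rho_w(U^{i,a})>t_k/2$, and write $\pm a$ with the sign of $\ip{Y^{i,a}}w$. Write $0$ if there is no such $a$. Stop at the $K$-th star.

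Let $F(\alpha)=\Psi(\alpha)-\ip\alpha v$. Then $F(0)=0$, and $F\ge-D$ by \eqref{eq:dual}. Whether a star is written is determined by the past. When it is not written, an index $a$ exists with conditional probability at least $1-(1-1/N)^N\ge1/2$. The choice of $a$ uses only the past and the variables $U^{i,\cdot}$.

By convexity, the update with $\eta=t_k/48$ changes $F$ by at most $-\eta|\ip{Y^{i,a}}w|$ plus the second difference in \eqref{eq:smooth}. Given the past and $U^{i,\cdot}$, the mean change is therefore at most $-\eta t_k/4+6\eta^2=-t_k^2/384$. Let $M_k$ count the letters other than $*$ at level $k$. Summing over positions and using monotone convergence gives
\[
\E\sum_kt_k^2M_k\le768D .
\]
In particular, the word is almost surely finite. If $n_k$ is the position of the $k$-th star, then $\sum_kt_k^2n_k\le\frac43\sum_kt_k^2(M_k+1)$. By Markov's inequality, with probability at least $1/2$ over the codebook,
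\begin{equation}\label{eq:length}
\sum_{k=1}^Kt_k^2n_k\le2048(D+R^2).
\end{equation}

Define the disjoint sets $A_k=\{\rho_{v^k}>t_k\}\setminus\bigcup_{i<k}A_i$. Given the codebook, $A_k$ depends only on the first $n_k$ letters. Since $v\mapsto\rho_v(u)$ is a seminorm, we have $|\rho_v-\rho_{v^k}|\le t_k/2$ for all $k$, outside an exceptional set of probability at most $K/N$. Off that set, $t_k/2<\rho_v\le3t_k$ on $A_k$, and $\rho_v\le3t_K/2$ outside $\bigcup_kA_k$. With $Q=\sum_kt_k^2P(A_k)$, it follows that
\[
\kappa\le P\rho_v^2\le9Q+\frac{9\kappa}{64}+\frac\kappa{100},
\]
so $Q\ge\kappa/11$. The last inequality in \eqref{eq:gauss} then yields
\begin{equation}\label{eq:mass}
\sum_kP\bigl[\one_{A_k}\min(f_v^2,t_k^2)\bigr]\ge\frac3{256}\Bigl(Q-\frac\kappa{100}\Bigr)\ge\frac Q{120}.
\end{equation}

\textit{Step 3: deviations on one set.} For a fixed set $B$ of covariate values and $t>0$, let
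\[
\Xi(B,t)=\sup_{v\in V}(P-P_n)\bigl[\one_B\min(f_v^2,t^2)\bigr].
\]
Let $S=\sum_i\varsigma_i\one_B(U^{(i)})Y^{(i)}$, where the $\varsigma_i$ are independent random signs. Symmetrization and contraction give $\E\Xi\le(4t/n)\E\sup_{v\in V}\ip Sv$. For $0<a\le1$, each coordinate of $S$ satisfies
\[
\E\cosh(aS_\ell)\le\{1+P(B)(e^{a^2/2}-1)\}^n\le e^{nP(B)a^2}.
\]
Apply \eqref{eq:dual} with $\alpha_b=a\sqrt{r_b}S_b$, and use Jensen's inequality. This gives $\E\sup_v\ip{S_b}{v_b}\le\sqrt{r_b}\{nP(B)a+l_b/a\}$. Optimizing over $a\le1$ in each block, we obtain $\E\Xi\le Ct\{\sqrt{P(B)D/n}+D'/n\}$. By Lemma~\ref{lem:std}(iii) and Young's inequality, with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:oneset}
\Xi(B,t)\le\frac{t^2P(B)}{240}+\frac{C(D+tD'+t^2y)}n .
\end{equation}

\textit{Step 4: a union bound over words.} Fix the codebook. A word of length $i$ that ends in its $k$-th star determines a pair $(A_k,t_k)$. Apply \eqref{eq:oneset} to this pair with $y=x+2+i\log(4N+4)$. There are at most $(2N+2)^i$ words of length $i$, so the total failure probability is at most $e^{-x-2}$.

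By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-x}$ the sample has the following property: all these bounds hold for a set of codebooks of probability at least $2/3$. Fix such a sample. For each $v$, that set contains a codebook satisfying \eqref{eq:length}. For this codebook, \eqref{eq:length}--\eqref{eq:oneset} and the disjointness of the $A_k$ give
\[
P_nf_v^2\ge\frac Q{240}-\frac Cn\bigl\{KD+RD'+R^2x+(D+R^2)\log(4N+4)\bigr\}.
\]
Since $Q\ge\kappa/11$ and $K+\log(4N+4)\le C\log(2R/\kappa)$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We begin with a dictionary and a deviation bound, and then proceed in four steps. We take $A,C_0\ge1$, and the constants $C$ do not depend on them. Put
\[
\Lambda^2=s_\gamma\lambda_\gamma^2+s_\beta\lambda_\beta^2+s_g\lambda_g^2=\frac{A^2\sigma^2H_*}n,\qquad
m=\Bigl\lceil\frac{\log q}{\bar L}\Bigr\rceil,\qquad r=\frac{s_*}m .
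\]
For a coordinate $\ell$, let $(\lambda_\ell,L_\ell)$ be $(\lambda_\gamma,L_\gamma)$ or $(\lambda_\beta,L_\beta)$ according to its block. Then $\lambda_\ell\ge\Lambda/\sqrt{s_*}$. By \eqref{eq:adm}, we have $\log q\le\min(L_\gamma,L_g)+\log s_*$ and $L\le\min(L_\gamma,L_g)$. Hence $m\le2\min(L_\gamma,L_g)/L$, so that
\[
H_*/L_\gamma\le2r,\qquad1\le H_*/L_g\le2r .
\]
In case (a) we have $m=1$. In case (b) we have $m\le\lceil\log q/\log p\rceil$.

The dictionary $\cA$ contains the signed coordinate vectors of the $\gamma$ block. For each $h\in\{0,\dots,q\}$ and each set of $\min(m,p-1)$ coordinates in block $h$, it also contains a $1/2$-net, of size at most $5^m$, of the unit sphere on those coordinates. Thus $\log|\cA|\le Cm\bar L$. Define
\[
\|v\|_\cA=\min\Bigl\{\sum_{a\in\cA}|c_a|:\ v=\sum_{a\in\cA}c_aa\Bigr\}.
\]
Successive approximation by the net shows that an $m$-sparse unit vector in one $\beta$ block has $\|v\|_\cA\le2$. Sorting the entries of $v_h$ by magnitude and cutting them into pieces of length $m$ gives $\|v_h\|_\cA\le2\|v_h\|_2+2\|v_h\|_1/\sqrt m$. Therefore
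\begin{equation}\label{eq:atomic}
\|v\|_\cA\le2\|v_0\|_2+3\sqrt r\,g(v)/\Lambda .
\end{equation}

\begin{lemma}\label{lem:bern}
For fixed $v,v'$ and $y>0$, with probability at least $1-2e^{-y}$,
\[
|v^\top(\hat G-G)v'|\le C\|v'\|_\cA\Bigl\{\tau\Bigl(\|v\|_G+\frac{\|v\|_\cA}{s_*}\Bigr)\sqrt{\frac yn}+\tau^2\|v\|_\cA\frac yn\Bigr\}.
\]
\end{lemma}
\begin{proof}
By homogeneity, take $\|v\|_\cA=\|v'\|_\cA=1$. The variables $f=\ip Zv$ and $f'=\ip Z{v'}$ are conditionally Gaussian given $U$. Let $\mathcal B$ be the event that both conditional second moments are at most $C\tau^2$. For integers $k\ge2$, the Cauchy--Schwarz inequality and \eqref{eq:gauss} give
\[
\E|ff'|^k\one_{\mathcal B}\le k!\,(C\tau^2)^{k-1}\|v\|_G^2 .
\]
In case (b), $\mathcal B$ has probability one by Assumptions~\ref{a:u} and~\ref{a:c}. In case (a), $\|\cdot\|_\cA=\|\cdot\|_1$, so $f$ and $f'$ have sub-Gaussian norm at most $C$. Conditional Jensen and Markov inequalities then give $\Pr(\mathcal B^c)\le4s_*^{-4}$. By Cauchy--Schwarz, $\E|ff'|^k\one_{\mathcal B^c}\le k!\,C^ks_*^{-2}$. In both cases Lemma~\ref{lem:std}(i) applies with $\nu=C\tau^2(\|v\|_G^2+s_*^{-2})$ and $b=C\tau^2$.
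\end{proof}

\textit{Step 1: centering at the population solution.}
The sparsity of $\vt$, with the triangle and Cauchy--Schwarz inequalities, gives
\begin{equation}\label{eq:sparse}
g(\vt)-g(\vt+v)\le4\Lambda\|v\|_2-g(v)\qquad\text{for all }v.
\end{equation}
Let $\bar\vt$ minimize $\frac12\|v-\vt\|_G^2+g(v)$, and put $\delta=\bar\vt-\vt$. Then $w=-G\delta$ belongs to $\partial g(\bar\vt)$. The subgradient inequality and \eqref{eq:sparse} yield $\|\delta\|_G^2+g(\delta)\le4\Lambda\|\delta\|_2$. By Assumption~\ref{a:g} and \eqref{eq:atomic},
\begin{equation}\label{eq:bias}
\|\delta\|_2+\|\delta\|_G+\|w\|_2\le C\Lambda,\qquad\|\delta\|_\cA\le C\sqrt r\,\Lambda .
\end{equation}

Let $\cG=\{0\}\cup\{h\in[q]:\|w_h\|_2>\lambda_g/2\}$, and let $J$ be the set of coordinates in the blocks indexed by $\cG$. Let $T$ consist of the coordinates $\ell$, in $J$ or in the $\gamma$ block, with $|w_\ell|>\lambda_\ell/2$. These sets are deterministic. Write $v=v^{(1)}+v^{(2)}+v^{(3)}$ for the parts of $v$ on $T$, on $J\setminus T$ and on the remaining coordinates. Define the seminorm
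\[
g^\perp(v)=\lambda_\beta\|v^{(2)}\|_1+g(v^{(3)}).
\]
From $\|w\|_2\le C\Lambda$ we obtain
\begin{equation}\label{eq:sizes}
|T|\le Cs_*,\qquad|\cG|\le CH_*/L_g,\qquad\log|J|\le C\bar L,\qquad g(v)\le g^\perp(v)+C\Lambda\|v\|_2 .
\end{equation}

The vector $w$ lies in the dual unit ball of $g$. Thus $|w_\ell|\le\lambda_\ell$ in the blocks $\gamma$ and $0$, and for $h\ge1$ the vector $w_h$ is within distance $\lambda_g$ of the cube $[-\lambda_\beta,\lambda_\beta]^{p-1}$. For $h\in\cG\setminus\{0\}$, projection onto this cube gives
\[
\ip{w_h}{v_h}\le\sum_{\ell\text{ in block }h}\min(|w_\ell|,\lambda_\beta)|v_\ell|+\lambda_g\|v_h\|_2 .
\]
For $h\notin\cG$ we have $\ip{w_h}{v_h}\le\lambda_g\|v_h\|_2/2$. Summing over all blocks shows that
\[
g(v)-\ip wv\ge g^\perp(v)/2\qquad\text{for all }v.
\]
Since $g(\bar\vt)=\ip w{\bar\vt}$, we get $g^\perp(\bar\vt)=0$. Hence $\Delta=\hat\vt-\bar\vt$ satisfies $g(\hat\vt)-g(\bar\vt)-\ip w\Delta\ge g^\perp(\Delta)/2$.

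Put $\xi=P_n(\varepsilon Z)$ and $\zeta=(G-\hat G)\delta$. The optimality condition for \eqref{eq:est} is $\xi+\zeta+w-\hat G\Delta\in\partial g(\hat\vt)$. Consequently
\begin{equation}\label{eq:basic}
\|\Delta\|_n^2+\tfrac12g^\perp(\Delta)\le\ip{\xi+\zeta}\Delta .
\end{equation}

\textit{Step 2: the term $\zeta$.}
Let $a$ be an element of $\cA$ or a coordinate vector. By Lemma~\ref{lem:bern} and \eqref{eq:bias}, with probability at least $1-2e^{-y}$,
\begin{equation}\label{eq:zeta1}
|\ip\zeta a|\le C\Lambda\bigl(\tau\sqrt{y/n}+\tau^2\sqrt r\,y/n\bigr).
\end{equation}
Take union bounds with $y=x+\log|\cA|$ and $y=x+\log|J|$. Since $n\ge C_0\tau^2s_*(x+\bar L)$, with probability at least $1-4e^{-x}$,
\[
\max_{a\in\cA}|\ip\zeta a|\le\frac{C\Lambda}{\sqrt{C_0r}},\qquad\|\zeta_J\|_\infty\le\frac{C\Lambda}{\sqrt{C_0s_*}} .
\]
Integrating \eqref{eq:zeta1} shows that each $\zeta_\ell$ has $L^{2x}$ norm at most $C\Lambda\tau\sqrt{x/n}$. By Minkowski's inequality, $\|\zeta_T\|_2^2$ has $L^x$ norm at most $C\Lambda^2\tau^2s_*x/n\le C\omega\Lambda^2$. By Markov's inequality, $\|\zeta_T\|_2^2\le C\omega\Lambda^2$ with probability at least $1-e^{-x}$. Finally, $v^{(3)}$ vanishes on block $0$, so \eqref{eq:atomic} gives $\|v^{(3)}\|_\cA\le3\sqrt r\,g(v^{(3)})/\Lambda$. For large $C_0$ we conclude that, with probability at least $1-5e^{-x}$,
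\begin{equation}\label{eq:zeta}
\ip\zeta v\le\tfrac18g^\perp(v)+C\sqrt\omega\,\Lambda\|v\|_2\qquad\text{for all }v.
\end{equation}

\textit{Step 3: the term $\xi$.}
Set $m'=\lceil\log(eq/s_g)/L_\beta\rceil$ and $k=\lceil L_g/L_\beta\rceil$. By \eqref{eq:adm},
\[
m'\le k\le2L_g/L_\beta\le2s_*,\qquad pe^{-L_\beta}\le k .
\]

We first bound $\|v\|_n$ over the $m'$-sparse unit vectors lying in one $\beta$ block. Such a vector has $\|v\|_G\le C$ and $\|v\|_\cA^2\le4b$, where $b=\lceil m'/m\rceil$. Since $m'\le k$ and $m'\le2+\log q\le3m\bar L$, we have $b\le4\min(r,k,\bar L)$. The logarithm of the number of maximal supports in one block is at most
\[
m'L_\beta+m'\log(ek/m')\le\log(eq)+L_\beta+k .
\]
On each support, take a $1/4$-net of the unit sphere with at most $9^{m'}$ points. The supremum of $\|v\|_n^2$ on the sphere is at most twice its maximum on the net. A union bound over all the nets uses Lemma~\ref{lem:bern} with $y\le C(x+m\bar L+L_\beta+k)$, and
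\[
by\le C(rx+rm\bar L+kL_\beta+k\bar L)\le Cs_*(x+\bar L)\le Cn/\tau^2 .
\]
Hence, with probability at least $1-2e^{-x}$, all these vectors satisfy $\|v\|_n^2\le C_1$. Taking $C_1\ge M_u^2$ also covers the coordinate vectors of the $\gamma$ block.

Condition on a design with this property. Then $\xi\sim N(0,\sigma^2\hat G/n)$. Put $\nu^2=C_1\sigma^2/n$ and $a=A/(8\sqrt{C_1})$, and choose $A_0$ so that $a\ge10$. Let $\eta_\ell=(|\xi_\ell|-\lambda_\ell/8)_+$, where $\lambda_\ell/8=a\nu\sqrt{L_\ell}$. For every $v$ we have $\ip\xi v\le g^\perp(v)/8+W\|v\|_2$, with
\[
W^2=\|\xi_T\|_2^2+\|\eta_\gamma\|_2^2+\|\eta_J\|_2^2+\sum_{h=1}^q\|\eta_h\|_2^2\,\one\{\|\eta_h\|_2>\lambda_g/8\}.
\]
For any $a\ge2$, the Gaussian tail bound gives $(\E\eta_\ell^4)^{1/2}\le4\nu^2e^{-L_\ell}$. Therefore
\begin{equation}\label{eq:eta}
\E\|\eta_\gamma\|_2^2\le4\nu^2s_\gamma,\qquad(\E\|\eta_h\|_2^4)^{1/2}\le4\nu^2k\quad(0\le h\le q).
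\end{equation}
By \eqref{eq:sizes}, the first three terms of $W^2$ have mean at most $C\nu^2s_*$.

For the last term, let $F_h$ be the largest Euclidean norm of a subvector of $\xi_h$ with at most $k$ entries. Suppose that $\|\eta_h\|_2>\lambda_g/8$. Either $k$ entries of $\xi_h$ exceed $\lambda_\beta/8$ in magnitude, or $F_h\ge\|\eta_h\|_2$. In both cases $F_h\ge a\nu\sqrt{L_g}$. On the other hand, \eqref{eq:eta} with $2$ in place of $a$ gives
\[
\E F_h\le2\nu\sqrt{kL_\beta}+2\nu\sqrt k\le6\nu\sqrt{L_g}.
\]
A $k$-sparse unit vector $v$ in block $h$ splits into $\lceil k/m'\rceil$ pieces that are $m'$-sparse. Hence the variance of $\ip\xi v$ is at most $\nu^2\lceil k/m'\rceil\le4\nu^2L_g/\log(eq/s_g)$. Lemma~\ref{lem:std}(ii) now gives $\Pr(F_h\ge10\nu\sqrt{L_g})\le(s_g/q)^2$. By Cauchy--Schwarz and \eqref{eq:eta}, the last term of $W^2$ has mean at most $4\nu^2ks_g\le8\nu^2s_*$. Thus $\E W^2\le C\nu^2s_*$.

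The variable
\[
\sup\bigl\{\ip\xi v-g^\perp(v)/8:\ \|v\|_2+\|v\|_n\le1\bigr\}
\]
is at most $W$, and it is a $(\sigma/\sqrt n)$-Lipschitz function of the standardized errors. By Lemma~\ref{lem:std}(ii), it is at most $C\sigma\sqrt{(s_*+x)/n}$ with conditional probability at least $1-e^{-x}$. Moreover, $s_*+x\le2\omega H_*$. Hence, with probability at least $1-3e^{-x}$,
\begin{equation}\label{eq:xi}
\ip\xi v\le\tfrac18g^\perp(v)+C\sqrt\omega\,\Lambda(\|v\|_2+\|v\|_n)\qquad\text{for all }v.
\end{equation}

\textit{Step 4: curvature.}
Combining \eqref{eq:basic}, \eqref{eq:zeta} and \eqref{eq:xi} gives, with $e_n=C\sqrt\omega\,\Lambda$,
\begin{equation}\label{eq:combined}
\|\Delta\|_n^2+\tfrac14g^\perp(\Delta)\le e_n(\|\Delta\|_2+\|\Delta\|_n).
\end{equation}
If $\|\Delta\|_2\le e_n$, the theorem follows from \eqref{eq:bias}. Otherwise \eqref{eq:combined} implies that $\|\Delta\|_n^2\le3e_n\|\Delta\|_2$, and that $\Delta/\|\Delta\|_2$ lies in the deterministic set
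\[
\mathcal C=\{v:\ \|v\|_2=1,\ g^\perp(v)\le6e_n\}.
\]
We show that $\inf_{v\in\mathcal C}\|v\|_n^2\ge c$ with probability at least $1-2e^{-x}$. This gives $\|\Delta\|_2\le Ce_n$, and hence $\|\hat\vt-\vt\|_2\le C\Lambda$, with total failure probability at most $10e^{-x}$.

By \eqref{eq:atomic} and \eqref{eq:sizes}, every $v\in\mathcal C$ satisfies
\begin{equation}\label{eq:cone}
\|v^{(1)}\|_2\le1,\quad\|v^{(2)}\|_1\le C\sqrt{\omega s_*},\quad\|v^{(3)}\|_\cA\le C\sqrt{\omega r},\quad\|v\|_\cA\le C\sqrt r .
\end{equation}

In case (b), let $\tilde Z=Z$. In case (a), we truncate the conditional means. Form $\tilde Z$ as $Z$ is formed, but from
\[
\tilde X_k=X_k-\mu_k(U)\one\{|\mu_k(U)|>M\},\qquad M^2=2K_X^2\log(C_2s_*).
\]
Assumption~\ref{a:x} forces ${\rm Var}(X_k\mid U)<K_X^2/2$ almost surely, because otherwise $\E\exp(X_k^2/K_X^2)$ would be infinite. By Jensen's inequality, it also gives $\E\exp(\mu_k^2/K_X^2)\le2$. Hence $\chi_k=(X_k-\tilde X_k)^2/(2K_X^2)$ satisfies $\E e^{\chi_k}\le1+2/(C_2s_*)$. By Chernoff's bound, with probability at least $1-e^{-x}$,
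\[
\max_k\max(P\chi_k,P_n\chi_k)\le\frac2{C_2s_*}+\frac{x+\log p}n .
\]
In case (a) we have $\|v\|_1\le C\sqrt{s_*}$ on $\mathcal C$. The second moments of $\ip{Z-\tilde Z}v$ under $P$ and $P_n$ are therefore at most $C(1/C_2+1/C_0)$. Choose $C_2$, and a lower bound on $C_0$, so that this is at most $c_1\phi_0/16$. From now on $C_2$ is fixed and absorbed into the constants.

In both cases, $\tilde Z$ is conditionally Gaussian and $P\ip{\tilde Z}v^2\ge\phi_0/4$ on $\mathcal C$. For a large constant $C_3$, the vector
\[
Y=(C_3\tau)^{-1}\bigl(\tilde Z_T,\ \tilde Z_{J\setminus T},\ (\ip{\tilde Z}a)_{a\in\cA}\bigr)
\]
satisfies the hypothesis of Lemma~\ref{lem:re}. Expand $v^{(3)}$ optimally in $\cA$. By \eqref{eq:cone}, we can then write $\ip{\tilde Z}v=C_3\tau\ip Y{\tilde v}$ with $\tilde v\in V$, where $r_2=C\omega s_*$, $r_3=C\omega r$ and $R=C\sqrt r\ge1$. Take $\kappa=\phi_0/(4C_3^2\tau^2)\le1$. Since $d_1\le Cs_*$, $l_2\le C\bar L$ and $l_3\le Cm\bar L$,
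\[
D+R^2\le Cs_*(1+\omega\bar L),\qquad RD'\le Cs_*\bar L,\qquad\log(2R/\kappa)\le C\log s_* .
\]
Because $\log s_*\le\bar L$, condition \eqref{eq:n} with large $C_0$ implies the sample size condition of Lemma~\ref{lem:re}. Thus, with probability at least $1-e^{-x}$, we have $P_n\ip{\tilde Z}v^2\ge c_1\phi_0/4$ on $\mathcal C$. The triangle inequality gives $\|v\|_n^2\ge c_1\phi_0/16$, as required.

It remains to prove the last sentence of the theorem. If $x\ge L$, then $\omega=1$. Take $\Delta=\hat\vt-\vt$, $T=\emptyset$ and $\cG=\{0\}$, so that $g^\perp=g$ and \eqref{eq:sizes} is immediate. Optimality and \eqref{eq:sparse} give
\[
\|\Delta\|_n^2+g(\Delta)\le\ip\xi\Delta+4\Lambda\|\Delta\|_2 .
\]
Step 3 alone then yields \eqref{eq:combined}, and Step 4 is unchanged. These two steps need an upper bound on $\|v\|_G$ only for unit vectors in a single $\beta$ block. For such vectors, $\|v\|_G^2\le\max(1,M_u^2)\lambda_{\max}(\E X_{-j}X_{-j}^\top)$. \qed

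\subsection{Proof of Corollary~\ref{cor}}
For the balanced weights, $s_*\asymp s$ and $L\asymp H/s\lesssim\log(pq)$. Also $s\lesssim pq$. Case (i) therefore follows from Theorem~\ref{thm:upper}(a) with $\omega\le1$.

If $q\ge p\ge s^{1+\delta_0}$, then $L\ge H/s\ge\log(p/s)\gtrsim\log(ps_*)$. Hence $\omega\log s_*\lesssim x$. Moreover, $\bar L\lesssim\log q$ in part (a) of the theorem, and $\bar L\lesssim L$ in part (b). This gives cases (ii) and (iii).

For the universal weights in the same regime, $H_*\asymp H$ and $L=\log(ep)$. If $\log q\le p$, then $s_*\lesssim p^2$. So again $L\gtrsim\log(ps_*)$, and the same argument applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\textit{Step 1: a packing.}
Consider three families, each with $N$ candidate coordinates, of which $k$ will be nonzero:
\begin{enumerate}
\item the coordinates of $\gamma$, with $(N,k)=(q,s_\gamma)$;
\item the coordinates of $\beta_0,\dots,\beta_{s_g}$, listed response by response, with $N=(p-1)(s_g+1)$ and $k=s_\beta$;
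\item one coordinate from each of $\beta_1,\dots,\beta_q$, with $(N,k)=(q,s_g)$.
\end{enumerate}
Form $k$ disjoint cells of $M=\lfloor N/k\rfloor$ consecutive candidates. In the third family, all candidates in a cell use the same response, and the $p-1$ responses are assigned to the cells cyclically. A parameter has exactly one nonzero entry, equal to $\pm a$, in each cell, and is zero elsewhere. Every such parameter obeys the sparsity bounds.

Put $Q=2M\ge\max(2,N/k)$. In each family, $4k\log Q$ is at least the corresponding term of \eqref{eq:H}. We may therefore choose a family with $k\log Q\ge H/12$. Its parameters are words of length $k$ over $Q$ symbols. A Hamming ball of radius $k/8$ contains at most $2^{0.55k}Q^{k/8}\le Q^{3k/4}$ words. Greedy selection thus gives a set $\mathcal F$ with $\log|\mathcal F|\ge H/48$ and pairwise squared distances at least $ka^2/4$. In particular, $|\mathcal F|\ge2$. Choose $a$ so that
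\[
ka^2=\frac{\sigma^2}{300}\min\Bigl\{\frac Hn,\frac p{p+s_\beta}\Bigr\}.
\]

\textit{Step 2: valid graphical models.}
Let $U$ be uniform on $\{\pm1\}^q$. Let $P_0$ be the law under which $(X_j/\sigma,X_{-j})$ is standard Gaussian and independent of $U$.

In the first family, add $\ip U\gamma$ to $X_j$. Then \eqref{eq:model} holds, $G=I$, and Assumption~\ref{a:c} holds. Each $X_k$ satisfies $\E e^{tX_k}\le e^{t^2}$ for all $t$, which implies Assumption~\ref{a:x} with $K_X=3$. The Kullback--Leibler divergence from $P_0$ is $ka^2/(2\sigma^2)$.

In the other two families, let $\mu=0$, and give $(X_j/\sigma,X_{-j})$ the conditional precision matrix
\[
\begin{pmatrix}1&-c(u)^\top\\-c(u)&I\end{pmatrix},\qquad c(u)=\frac1\sigma\Bigl(\beta_0+\sum_{h=1}^qu_h\beta_h\Bigr).
\]
Each response occurs in at most $2+2s_\beta/(p-1)\le4(p+s_\beta)/p$ cells. Hence $t=\|c(u)\|_2$ satisfies
\[
t^2\le\frac{4(p+s_\beta)}p\cdot\frac{ka^2}{\sigma^2}\le\frac14\qquad\text{for every }u\in\{\pm1\}^q .
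\]
The matrix has eigenvalues $1\pm t$ and $1$, so it is positive definite. It is affine in $u$ with constant diagonal, and its nodewise coefficients are $\beta$. The conditional covariance of $X_{-j}$ is $(I-cc^\top)^{-1}$, with spectrum in $[1,4/3]$. The spectrum of $G$ therefore lies in $[1,4/3]$ too. All conditional variances are at most $4/3$, so the law belongs to $\mathcal P$. Given $U$, its divergence from $P_0$ is
\[
\frac{t^2}{1-t^2}+\frac12\log(1-t^2)\le t^2,
\]
and $\E t^2=ka^2/\sigma^2$.

\textit{Step 3: testing.}
In every family, the divergence of the full sample from $P_0^{\otimes n}$ is at most
\[
nka^2/\sigma^2\le H/300<\tfrac16\log|\mathcal F| .
\]
Suppose that an estimator has squared error below $ka^2/16$ with probability at least $3/4$ at every point of $\mathcal F$. Rounding it to the nearest point identifies a uniformly chosen element of $\mathcal F$ with probability at least $3/4$. If the data were instead drawn from $P_0$, that probability would be $1/|\mathcal F|$. By data processing, the average divergence is at least
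\[
\frac34\log\frac{3|\mathcal F|}4+\frac14\log\frac{|\mathcal F|}{4(|\mathcal F|-1)}\ge\frac16\log|\mathcal F| .
\]
For $|\mathcal F|=2$, the left side exceeds $0.13$. For $|\mathcal F|\ge3$, it exceeds $\frac34\log|\mathcal F|-0.57$. This verifies the last inequality, and the resulting contradiction proves the theorem. \qed

\section{Sufficient Conditions for Theoretical Results}\label{app:suff}
\begin{proposition}
Under Assumption~\ref{a:x}, each of the following implies Assumption~\ref{a:c}:
\begin{itemize}
\item[(i)] $\log q\le b\log p$ for a constant $b$, and $\|\mu_{-j}(U)\|_\infty\le M$ almost surely;
\item[(ii)] $\lambda_{\max}(\Omega(U)^{-1})\le\psi_1$ and $\|\mu_{-j}(U)\|_2\le M$ almost surely.
\end{itemize}
\end{proposition}
\begin{proof}
The conditional variances are at most $K_X^2/2$, as noted in Step 4 of the proof of Theorem~\ref{thm:upper}. In case (i), Cauchy--Schwarz therefore gives $\psi=(b+1)(M^2+K_X^2/2)$. In case (ii), take $\psi=\psi_1+M^2$.
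\end{proof}
Case (ii) places no restriction on $q$. It includes the centered, well-conditioned model that underlies the oracle analysis of \cite{ZL}.

We close with the reason for the last sentence of Theorem~\ref{thm:upper}. We have
\[
\lambda_{\max}(G)\ge\|\E Z\|_2^2\ge\|\E X_{-j}U^\top\|_F^2 .
\]
Assumption~\ref{a:g} thus bounds the combined linear effect of all markers on all other genes, and it fails if each gene has a marker of its own. For example, let $q\ge p$, let $U$ be uniform on $\{\pm1\}^q$, and let $X_k=U_k+\varepsilon_k$ with independent standard Gaussian errors. Then $\lambda_{\max}(G)\ge p-1$, whereas $\E X_{-j}X_{-j}^\top=2I$. Regard $v_0$ as a vector in $\R^q$. Keeping only the Gaussian part of $\ip Zv$ and the part linear in $U$ gives
\[
\|v\|_G^2\ge\|v_\beta\|_2^2+\|v_\gamma+v_0\|_2^2\ge\|v\|_2^2/3 .
\]
Theorem~\ref{thm:upper} with $x\ge L$ therefore applies to this model with constants free of $p$ and $q$.

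\end{document}
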